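# A Binary KL Generalization Bound with Samplewise Evaluated CMI for Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The binary KL bound of Hellström and Durisi controls the population loss of a learning algorithm through its samplewise evaluated conditional mutual information (CMI), provided that the data are independent and identically distributed (i.i.d.). We remove this assumption. For exchangeable supersamples, the original bound can fail even when the evaluated CMI is zero. We restore it by adding a second samplewise evaluated term, whose coefficient depends on the total influence $\eta$ of the training points on the predictive distribution. The coefficient vanishes for i.i.d. data, is of order $\sqrt\eta$ for small $\eta$, and is exponential for large $\eta$. Both behaviors are unavoidable. We then extend the result to $N$ observations with an arbitrary joint law. If each observation has total influence at most $\theta$ on the others, the binary KL divergence is $O((1+\theta)\,\mathrm{CMI}/N)$, which is optimal up to a constant. Consequently, distribution-free CMI guarantees carry over to such data after random subsampling, with their fast rates intact.

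## 1 Introduction

Information-theoretic generalization bounds measure how much the output of a learning algorithm reveals about its input [1, 2]. In the conditional mutual information (CMI) framework of [3], the training set is selected from a supersample, and one measures the information about this selection. It suffices to use the losses on the supersample, which gives the evaluated CMI (e-CMI) [3], and one may treat one row at a time [4]. Hellström and Durisi [5, Thm. 4] combined these ideas to prove that, for i.i.d. data,

$$
d\Big(\hat L\,\Big\|\,\frac{\hat L+L}{2}\Big)\le B. \tag{1}
$$

Here, $\hat L$ and $L$ are the average training and population loss, $d$ is the binary KL divergence, and $B$ is the average samplewise e-CMI. They left open how far the i.i.d. assumption can be relaxed.

Later work sharpened both sides of (1). Bounds based on a single loss per row appear in [6]. In [7], the binary Jensen–Shannon divergence is combined with binarized losses to obtain exactly tight bounds, and [8] extends these to leave-$m$-out supersamples. These results leave little room for numerical improvement, but all of them assume i.i.d. data.

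Supersample bounds are also available for transductive [9] and sequential [10] learning. They compare the training loss with a held-out loss. When the data are dependent, the training points carry information about the held-out points, so this loss need not equal the population loss.

The population loss under dependence has mainly been studied through hypothesis classes and compression schemes. Examples include blocking arguments for mixing sequences [11] and bounds under Dobrushin's condition [12], for which sharp VC rates were recently obtained in [13]. For a fixed hypothesis, Chernoff bounds follow from bounds on total influence [14]. None of these results bounds the population loss of a given algorithm by its CMI or e-CMI.

**Contributions.** Our main tool is an inequality showing that the discrepancy between held-out and population loss is itself controlled by a samplewise e-CMI (Lemma 1). From it, we obtain i) a binary KL bound for exchangeable supersamples (Theorem 1), which equals (1) for i.i.d. data; ii) the corresponding extension of the Jensen–Shannon bound of [7] (Corollary 1); and iii) a binary KL bound for data with an arbitrary joint law (Theorem 2). We then transfer distribution-free CMI guarantees to dependent data (Corollary 2). Finally, we show that the new term cannot be omitted, and we give lower bounds on the cost of dependence (Propositions 2 and 3).

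### Preliminaries and Notation

All spaces are standard Borel, all maps are measurable, and logarithms are natural. We write $\mathrm{TV}\in[0,1]$ for the total variation distance and $d(q\|p)$ for the KL divergence between $\mathrm{Bern}(q)$ and $\mathrm{Bern}(p)$. For distributions on a finite set, the Hellinger distance is

$$
H(P,Q)=\Big(\sum_\omega\big(\sqrt{P(\omega)}-\sqrt{Q(\omega)}\big)^2\Big)^{1/2}.
$$

It is a metric bounded by $\sqrt2$, and $\mathrm{KL}(P\|Q)\ge H^2(P,Q)$. We write $H(p,q)$ for Bernoulli distributions.

**Exchangeable CMI Setting.** The supersample $\widetilde Z\in\mathcal Z^{n\times2}$ has rows $\widetilde Z_i=(\widetilde Z_{i,0},\widetilde Z_{i,1})$. We assume only that its $2n$ entries are exchangeable, and denote their common marginal by $\mathcal D$. The membership vector $S$ is uniform on $\{0,1\}^n$, and $R$ is the randomness of the algorithm. The variables $\widetilde Z$, $S$, and $R$ are independent. Set

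$$
Y_i=\widetilde Z_{i,S_i},\qquad Y_i'=\widetilde Z_{i,1-S_i},\qquad Y^t=(Y_1,\dots,Y_t),\qquad W=\mathcal A(Y^n,R).
$$

For a loss $\ell$ with values in $[0,1]$, the average training, held-out, and population losses are

$$
\hat L=\frac1n\sum_{i=1}^n\mathbb E\,\ell(W,Y_i),\qquad L'=\mathbb E\,\ell(W,Y_1'),\qquad L=\mathbb E\int\ell(W,z)\,\mathcal D(dz).
$$

The information term in (1) is

$$
B=\frac1n\sum_{i=1}^n I\big(\ell(W,\widetilde Z_i);S_i\mid\widetilde Z\big),
$$

where $\ell$ acts on each entry of the row.

Let $\pi_t$ be the conditional law of $Y_1'$ given $Y^t$, so that $\pi_0=\mathcal D$. The *influence* of the $i$th training point is $\tau_i=\mathrm{TV}(\pi_i,\pi_{i-1})$. For $\eta\ge0$, the *excess influence* is

$$
\varepsilon(\eta)=\sum_{i=1}^n\mathbb E\big[\tau_i\,\mathbf 1\{\tau_i>\eta/n\}\big].
$$

For i.i.d. data, $\varepsilon(0)=0$. For the Pólya urn $\pi_t=(M\mathcal D+\sum_{s\le t}\delta_{Y_s})/(M+t)$, we have $\tau_i\le1/(M+i)$, and hence $\varepsilon(n/M)=0$. A constant $\eta$ already permits substantial dependence: if $M=16n$, the expected fraction of repeated training points stays bounded away from zero as $n$ grows.

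## 2 Average Generalization Bounds

We first relate $L'$ to $L$ and then derive the generalization bounds. All proofs are in Appendix A.

### 2.1 Main Lemma

The triangle inequality gives $|L'-L|\le\eta+\varepsilon(\eta)$. This estimate ignores the algorithm and does not vanish for constant $\eta$. To improve it, we use a second samplewise e-CMI:

$$
B^*=\frac1n\sum_{i=1}^nI_i,\qquad I_i=\sup_X\,I\big(\ell(W,X);S_i\mid Y^{i-1},\widetilde Z_{i,0},X\big).
$$

The supremum is over points $X\in\mathcal Z$ generated from $(Y^{i-1},\widetilde Z_{i,0})$ and independent randomness. Thus, $I_i$ measures what a single loss value reveals about a single membership bit, where the loss may be evaluated outside the supersample.

**Remark 1.** Both terms are bounded by the ordinary CMI: $\max\{B,B^*\}\le I(W;S\mid\widetilde Z)/n$.

For $0\le\eta\le\max\{1/16,\,n/32\}$, define

$$
c(\eta)=\begin{cases}8\sqrt\eta,&\eta\le1/16,\\ 32\,\eta\,e^{23\eta},&\eta>1/16,\end{cases}
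\qquad
\Delta(\eta)=c(\eta)\sqrt{B^*}+\big(2+c(\eta)\big)\sqrt{2\varepsilon(\eta)} .
$$

**Lemma 1.** *In the exchangeable CMI setting, $H(L',L)\le\Delta(\eta)$ for every $0\le\eta\le\max\{1/16,\,n/32\}$.*

The proof moves from $\pi_0$ to $\pi_n$ one training point at a time. Each increment is a conditional generalization gap for a new loss, obtained by moving the evaluation point according to the change in the predictive law. This gap again splits into an e-CMI term and a held-out discrepancy. The resulting system of inequalities is a contraction in a weighted Hellinger norm.

Revealing coordinates successively and controlling the increments by influences is an idea from the study of spectral independence [14, 15, 16]. We also use the single-loss viewpoint of [6] and the binarization of losses from [7]. Our addition is the recursion over evaluation points, which handles a data-dependent hypothesis while charging only for information about membership bits.

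### 2.2 Binary KL Bound for Exchangeable Supersamples

To use Lemma 1, we need the left-hand side of (1) to be stable under Hellinger perturbations.

**Lemma 2.** *For all $q,p,p'\in[0,1]$,*

$$
\sqrt{d\Big(q\,\Big\|\,\frac{q+p}2\Big)}\le\sqrt{d\Big(q\,\Big\|\,\frac{q+p'}2\Big)}+H(p,p').
$$

Inequality (1) remains true for exchangeable supersamples if $L$ is replaced by $L'$. Together with the two lemmas, this gives our main result.

**Theorem 1 (Exchangeable binary KL bound).** *In the exchangeable CMI setting, for every $0\le\eta\le\max\{1/16,\,n/32\}$,*

$$
\sqrt{d\Big(\hat L\,\Big\|\,\frac{\hat L+L}2\Big)}\le\sqrt B+c(\eta)\sqrt{B^*}+\big(2+c(\eta)\big)\sqrt{2\varepsilon(\eta)}. \tag{2}
$$

*In particular, if $\eta\le1/16$ and $\tau_i\le\eta/n$ almost surely for all $i$, then*

$$
d\Big(\hat L\,\Big\|\,\frac{\hat L+L}2\Big)\le\Big(\sqrt B+8\sqrt{\eta B^*}\Big)^2\le(1+8\sqrt\eta)^2\,\frac{I(W;S\mid\widetilde Z)}n. \tag{3}
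$$

For i.i.d. data, the choice $\eta=0$ gives (1), with the same supersample, information term, and constant. In the last bound of (3), dependence costs only a multiplicative factor, so fast rates are preserved.

Lemma 1 also applies to sharper comparisons of $\hat L$ and $L$. Let

$$
d_{\rm JS}(q,p)=\tfrac12\,d\big(q\,\|\,\tfrac{q+p}2\big)+\tfrac12\,d\big(p\,\|\,\tfrac{q+p}2\big),
$$

and let $\bar\lambda_i$ be a Bernoulli variable drawn with parameter $\ell(W,\widetilde Z_{i,0})$.

**Corollary 1 (Exchangeable Jensen–Shannon bound).** *For every $\eta$ as in Theorem 1,*

$$
\sqrt{d_{\rm JS}(\hat L,L)}\le\Big(\frac1n\sum_{i=1}^nI(\bar\lambda_i;S_i)\Big)^{1/2}+\Delta(\eta).
$$

For i.i.d. data, this reduces to the binarized bound of [7].

### 2.3 Extending the Bound to Arbitrary Joint Laws

Let $V=(V_1,\dots,V_N)$ have any law on $\mathcal Z^N$. We define the population loss with respect to the average of its $N$ marginals. For $T\subset\{1,\dots,N\}$ and $j\notin T$, the total influence of $V_j$ given $V_T$ is the random variable

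$$
\iota_{T,j}=\sum_{l\notin T\cup\{j\}}\mathrm{TV}\big(P_{V_l\mid V_T,V_j},\,P_{V_l\mid V_T}\big).
$$

For $\theta\ge0$, set

$$
\delta(\theta)=\frac1{1+\theta}\max_{T,j}\mathbb E\big[(1+\iota_{T,j})\,\mathbf 1\{\iota_{T,j}>\theta\}\big].
$$

The condition $\delta(\theta)=0$ is a form of $\ell_\infty$-independence [14].

To build a supersample, draw $2n$ distinct indices $J_{i,s}$ uniformly at random, independently of $V$, and set $\widetilde Z_{i,s}=(J_{i,s},V_{J_{i,s}})$. These entries are exchangeable. We let the loss ignore the index, so that $L$ is the population loss just defined. There are two natural ways to train on this supersample.

* **Completion.** Draw a vector from the conditional law of $V$ given $Y^n$, and run a given $N$-sample algorithm on it. Jointly with $Y^n$, this vector has the same law as $V$. Hence, $\hat L$ and $L$ are exactly the losses of that algorithm when trained on all $N$ observations. Completion is only a device for the analysis.
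* **Thinning.** Run a given $n$-sample algorithm on the selected values. This amounts to training on a uniformly random subsample of $V$.

**Theorem 2 (Binary KL bound for dependent data).** *Let $V$ have any law, let $\theta\ge0$, and assume that $n=\lfloor N/(17+16\theta)\rfloor\ge1$. For every algorithm on the supersample above, and in particular under completion or thinning,*

$$
\sqrt{d\Big(\hat L\,\Big\|\,\frac{\hat L+L}2\Big)}\le\sqrt B+2\sqrt{B^*}+\sqrt{2\delta(\theta)}. \tag{4}
$$

*If $\delta(\theta)=0$, then*

$$
d\Big(\hat L\,\Big\|\,\frac{\hat L+L}2\Big)\le\frac{9\,I(W;S\mid\widetilde Z)}{n}. \tag{5}
$$

## 3 Expressiveness of the Framework

We first evaluate $\delta(\theta)$ for three standard models. The arguments are routine, and we include them for completeness.

**Proposition 1.**

1. *If $V$ consists of independent blocks of size at most $m$, then $\delta(m-1)=0$.*
2. *Suppose that changing only $v_j$ moves the conditional law of $V_l$, given all other coordinates, by at most $C_{lj}$ in total variation. If $\sum_{l\ne j}C_{lj}\le\alpha<1$ for every $j$, then $\delta(\alpha/(1-\alpha))=0$.*
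3. *Suppose that $V$ is a Markov chain, and let $\beta(s)=\max_t\mathrm{TV}(P_{V_{\le t},V_{\ge t+s}},\,P_{V_{\le t}}\otimes P_{V_{\ge t+s}})$ for $1\le s<N$. Then $\delta(4m)\le\frac5m\sum_{s>m}\beta(s)$ for every integer $m\ge1$.*

The second case is Dobrushin's condition for outgoing influence. It allows every pair of observations to be dependent, and gives $n$ of order $(1-\alpha)N$. In the third case, geometric mixing gives $\delta(\theta)\le1/N$ with $\theta=O(\log N)$.

Next, we turn to algorithms. The distribution-free CMI of [3] is

$$
\mathrm{CMI}(\mathcal A)=\sup_{\tilde z}I\big(\mathcal A(\tilde z_S,R);S\big).
$$

For our purposes, the supremum may be restricted to any set of arrays that almost surely contains the values in the supersample.

**Corollary 2 (Transfer of CMI guarantees).** *Assume that $\delta(\theta)=0$, and run $\mathcal A$ on $n=\lfloor N/(17+16\theta)\rfloor\ge1$ observations drawn uniformly without replacement from $V$. Then*

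$$
|L-\hat L|\le\sqrt{\frac{18\,\mathrm{CMI}(\mathcal A)}n},\qquad\text{and, if }\hat L=0,\qquad L\le\frac{18\,\mathrm{CMI}(\mathcal A)}n.
$$

*In the exchangeable CMI setting with $\varepsilon(1/16)=0$, the same bounds hold without subsampling.*

The learner needs no knowledge of the data law beyond $\theta$. We give two examples.

First, an $\epsilon_{\rm dp}$-differentially private algorithm has $\mathrm{CMI}(\mathcal A)\le n\epsilon_{\rm dp}^2/2$ [3]. Under the assumptions of Corollary 2, it satisfies $|L-\hat L|\le3\epsilon_{\rm dp}$.

Second, a stable compression scheme of size $k$ has $\mathrm{CMI}(\mathcal A)\le2k\log2$ [18]. Such a scheme determines its output from at most $k$ training points, and deleting other points leaves the output unchanged. If it interpolates, then

$$
L\le\frac{25k}{n}=O\Big(\frac{(1+\theta)k}{N}\Big).
$$

This covers the hard-margin support vector machine on separable data in $\mathbb R^p$, with $k=p+1$ [19]. The rate has no logarithmic factor, unlike bounds obtained by counting labelings or compression sets.

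## 4 Comparing the Bounds

We now compare (2) with (1). The next result shows that no constant multiple of $B$ suffices, even under arbitrarily weak dependence.

**Proposition 2.** *For every $n$, there are instances of the exchangeable CMI setting with $\varepsilon(\eta)=0$ and $\hat L=0$ that have the following properties.*

1. *For $\eta=n/(M-n)$, where $M\ge2n$ is an integer, all losses on the supersample vanish, while $L\ge\eta/2$.*
2. *For $\eta=n/M$, where $M\ge2$ is an integer, $\max\{B,B^*\}\le4\log(2)\,e^{-\eta}$, while $L=1$.*

*Consequently, any coefficient that can replace $c(\eta)$ in (2) is at least $\sqrt\eta/2$ in the first case, and at least $e^{\eta/2}/2-1$ in the second.*

For small $\eta$, the coefficient $8\sqrt\eta$ is thus optimal within a factor of $16$. For large $\eta$, exponential growth is unavoidable if all rows are retained. Theorem 2 avoids it by using fewer rows. Its number of rows has the best possible order.

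**Proposition 3.**

1. *Let $m$ divide $N$ and let $\theta=(m-1)/2$. There is a problem with $\delta(\theta)=0$ for which, under either completion or thinning, the inequality $d(\hat L\,\|\,(\hat L+L)/2)\le C\,I(W;S\mid\widetilde Z)/n$ requires $n\le2.5\,CN/(1+2\theta)$.*
2. *For every even $N$, there are a law with $\delta(1)=0$ and an $N$-sample algorithm with $\mathrm{CMI}(\mathcal A)\le\frac32\log2$ such that training on all of $V$ gives $\hat L=0$ and $L=1$.*

The second part shows that thinning cannot be omitted from Corollary 2 for general laws. For an algorithm that uses all observations, the CMI under completion cannot be replaced by the distribution-free CMI.

## 5 Discussion and Limitations

We extended the binary KL bound of [5], and its Jensen–Shannon refinement [7], to dependent data. The improvement lies in the range of validity: for i.i.d. data, Theorem 1 and Corollary 1 coincide with the known bounds.

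Our results concern average losses, and we do not prove high-probability versions. The term $B^*$ involves a supremum and conditions on earlier training points, so it is harder to estimate than $B$. Estimating either term under completion also requires conditional sampling from the data law. Finally, Proposition 1 uses outgoing Dobrushin influence, whereas [12, 13] use incoming influence. The two conditions agree for symmetric influence matrices, but not in general.

## A Deferred Proofs

### A.1 Proofs for Section 2

We use three consequences of exchangeability. First, $(Y^n,Y_1',\dots,Y_n',W)$ is independent of $S$. Second, given $(Y^n,W)$, every $Y_i'$ has law $\pi_n$. Third, given $Y^{j-1}$, the pair $(Y_j,Y_1')$ is exchangeable with marginals $\pi_{j-1}$.

**Proof of Remark 1.** Let $U=(Y^{i-1},\widetilde Z_{i,0},X)$ and $S^{i-1}=(S_1,\dots,S_{i-1})$. The variable $U$ is generated from $(\widetilde Z,S^{i-1})$, which is independent of $S_i$. By data processing,

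$$
I(\ell(W,X);S_i\mid U)=I(\ell(W,X),U;S_i)\le I(W,\widetilde Z,S^{i-1};S_i)=I(W;S_i\mid\widetilde Z,S^{i-1}).
$$

The same upper bound holds for the $i$th term of $B$. By the chain rule, these upper bounds sum to $I(W;S\mid\widetilde Z)$. ∎

To prove Lemma 1, write $\kappa=\eta/n$ and $\varepsilon=\varepsilon(\eta)$. An *$i$-probe* is a Markov kernel that maps $(y^{i-1},z)$ to a tag in some finite set and a point $X\in\mathcal Z$. To *run the probe at $z$*, draw the tag and $X$ from the input $(Y^{i-1},z)$, and then draw a bit from $\mathrm{Bern}(\ell(W,X))$. The outcome consists of the tag and the bit.

Let $\varphi_\omega(z)$ be the probability of outcome $\omega$ given $(Y^n,W)$. These random functions are nonnegative and sum to one over $\omega$. Writing $\pi\varphi=\int\varphi\,d\pi$, define the distributions

$$
P(\omega)=\mathbb E\,\varphi_\omega(Y_i),\qquad Q_t(\omega)=\mathbb E\,\pi_t\varphi_\omega,\quad i-1\le t\le n.
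$$

Let $h_i\le\sqrt2$ be the supremum of $H(P,Q_{i-1})$ over all $i$-probes. The next two lemmas bound the distances from $P$ to $Q_n$ and from $Q_n$ to $Q_{i-1}$.

**Lemma 3.** *Every $i$-probe satisfies $H(P,Q_n)\le2\sqrt{I_i}$.*

*Proof.* Run the probe at $\widetilde Z_{i,0}$, and call the outcome $O$. Its law is $P$ given $S_i=0$ and $Q_n$ given $S_i=1$. With $\bar P=(P+Q_n)/2$,

$$
I(O;S_i)=\tfrac12\mathrm{KL}(P\|\bar P)+\tfrac12\mathrm{KL}(Q_n\|\bar P)\ge\tfrac12H^2(P,\bar P)+\tfrac12H^2(Q_n,\bar P)\ge\tfrac14H^2(P,Q_n).
$$

Let $U=(Y^{i-1},\widetilde Z_{i,0},X)$. Given $U$, the tag is independent of $(W,S_i)$. Hence, $S_i\to(U,\ell(W,X))\to O$ is a Markov chain. Since $U$ is independent of $S_i$, we obtain $I(O;S_i)\le I(\ell(W,X);S_i\mid U)\le I_i$. ∎

**Lemma 4.** *Let $a_i=2\kappa\sum_{j=i}^nh_j$ and $b_i=2\kappa\sum_{j=i}^nh_j^2$. Every $i$-probe satisfies*

$$
H(Q_n,Q_{i-1})\le a_i+\sqrt{a_i^2+b_i}+\sqrt{8\varepsilon}.
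$$

*Proof.* Fix an $i$-probe and $j\in\{i,\dots,n\}$.

*Step 1: the influence kernel.* Given $Y^{j-1}$, let $\pi_j^y$ denote $\pi_j$ evaluated at $Y_j=y$. Define

$$
K(y,dz)=\pi_j^y(dz)-\pi_{j-1}(dz),\qquad\tau_j(y)=\tfrac12|K|(y,\mathcal Z),
$$

where $|K|$ denotes the variation measure. Almost surely, the signed measure $\pi_{j-1}(dy)K(y,dz)$ is symmetric in $(y,z)$ and has zero marginals, because $(Y_j,Y_1')$ is conditionally exchangeable. In particular, $\pi_{j-1}K=0$. Its variation measure $\pi_{j-1}(dy)|K|(y,dz)$ is also symmetric.

Let $G=\{y:\tau_j(y)\le\kappa\}$. Split $K=K_0+K_1$, where $K_0(y,dz)=\mathbf 1_G(y)\mathbf 1_G(z)K(y,dz)$. Then

$$
|K_0|(y,\mathcal Z)\le2\kappa,\qquad\pi_{j-1}|K_0|\le2\kappa\,\pi_{j-1}. \tag{6}
$$

The second inequality follows from the first by the symmetry of $\pi_{j-1}(dy)|K_0|(y,dz)$.

The remainder $K_1$ is carried by pairs with $y\notin G$ or $z\notin G$. By symmetry, these two events have the same mass under $\pi_{j-1}(dy)|K|(y,dz)$. Since $Y_j$ has conditional law $\pi_{j-1}$,

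$$
\mathbb E\,|K_1|(Y_j,\mathcal Z)=\mathbb E\int\pi_{j-1}(dy)\,|K_1|(y,\mathcal Z)\le4\varepsilon_j,\qquad\varepsilon_j=\mathbb E\big[\tau_j\mathbf 1\{\tau_j>\kappa\}\big]. \tag{7}
$$

*Step 2: a new probe.* Let $K_0^+$ and $K_0^-$ be the positive and negative parts of $K_0$, which are measurable kernels because $\mathcal Z$ is standard Borel. We construct a $j$-probe. At the input point $y$, draw a sign $s\in\{+,-\}$ and a point $z$ with probability $K_0^s(y,dz)/(2\kappa)$. By (6), the total probability is at most one. With the remaining probability, take $s=0$ and $z=y$. If $\kappa=0$, then $K_0=0$ and we always take $s=0$. Finally, apply the given $i$-probe to $z$ and add $s$ to its tag.

Let $P^*$ and $Q^*$ be the distributions $P$ and $Q_{j-1}$ of this $j$-probe. For $s\in\{+,-\}$,

$$
2\kappa P^*(s,\omega)=\mathbb E\,(K_0^s\varphi_\omega)(Y_j),\qquad2\kappa Q^*(s,\omega)=\mathbb E\,\pi_{j-1}K_0^s\varphi_\omega .
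$$

Define $u_j(\omega)\ge0$ by

$$
u_j(\omega)^2=\sum_{s=\pm}\Big(\sqrt{P^*(s,\omega)}-\sqrt{Q^*(s,\omega)}\Big)^2.
$$

The definition of $h_j$ and (6) give

$$
\sum_\omega u_j(\omega)^2\le h_j^2,\qquad Q^*(+,\omega)+Q^*(-,\omega)\le Q_{j-1}(\omega). \tag{8}
$$

*Step 3: one increment.* The identity $\pi_{j-1}K=0$ holds between measures, so it applies to $\varphi_\omega$ even though $\varphi_\omega$ depends on $W$. Therefore,

$$
\begin{aligned}
Q_j(\omega)-Q_{j-1}(\omega)&=\mathbb E\big[(K\varphi_\omega)(Y_j)-\pi_{j-1}K\varphi_\omega\big]\\
&=2\kappa\sum_{s=\pm}s\,\big(P^*(s,\omega)-Q^*(s,\omega)\big)+r_j(\omega),
\end{aligned}
$$

where $r_j(\omega)=\mathbb E[(K_1\varphi_\omega)(Y_j)-\pi_{j-1}K_1\varphi_\omega]$. Since $\sum_\omega\varphi_\omega=1$, (7) gives $\sum_\omega|r_j(\omega)|\le8\varepsilon_j$.

For $p,q\ge0$, we have $|p-q|\le2\sqrt q\,|\sqrt p-\sqrt q|+(\sqrt p-\sqrt q)^2$. Combining this with the Cauchy–Schwarz inequality and (8) yields

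$$
|Q_j(\omega)-Q_{j-1}(\omega)|\le4\kappa\,u_j(\omega)\sqrt{Q_{j-1}(\omega)}+2\kappa\,u_j(\omega)^2+|r_j(\omega)|. \tag{9}
$$

*Step 4: summing the increments.* Set

$$
f(\omega)=2\kappa\sum_{j=i}^nu_j(\omega),\qquad g(\omega)=\sum_{j=i}^n\big(2\kappa\,u_j(\omega)^2+|r_j(\omega)|\big).
$$

Fix $\omega$, and let $q_+$ and $q_-$ be the largest and smallest of $Q_{i-1}(\omega),\dots,Q_n(\omega)$. Summing (9) gives $q_+-q_-\le2f\sqrt{q_+}+g$. Equivalently, $(\sqrt{q_+}-f)^2\le q_-+f^2+g$. Hence,

$$
\big|\sqrt{Q_n(\omega)}-\sqrt{Q_{i-1}(\omega)}\big|\le\sqrt{q_+}-\sqrt{q_-}\le f(\omega)+\sqrt{f(\omega)^2+g(\omega)}.
$$

By (8) and Minkowski's inequality, $\sum_\omega f(\omega)^2\le a_i^2$. Also, $\sum_\omega g(\omega)\le b_i+8\varepsilon$. Taking Euclidean norms over $\omega$, we find that $H(Q_n,Q_{i-1})\le a_i+\sqrt{a_i^2+b_i+8\varepsilon}$, which implies the claim. ∎

**Proof of Lemma 1.** Apply the triangle inequality with Lemmas 3 and 4, and take the supremum over $i$-probes. This gives

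$$
h_i\le2\sqrt{I_i}+\sqrt{8\varepsilon}+a_i+\sqrt{a_i^2+b_i}. \tag{10}
$$

For $\gamma\in(0,1]$, define

$$
\|x\|_\gamma^2=\frac1n\sum_{i=1}^n\gamma^{2(n-i)}x_i^2,\qquad r=2\kappa\sum_{k=0}^{n-1}\gamma^k.
$$

Since $\gamma^{n-i}a_i=2\kappa\sum_{j\ge i}\gamma^{j-i}\,\gamma^{n-j}h_j$, Young's convolution inequality gives $\|a\|_\gamma\le r\|h\|_\gamma$. Exchanging the order of summation gives

$$
\frac1n\sum_i\gamma^{2(n-i)}b_i=\frac1n\sum_j\gamma^{2(n-j)}h_j^2\cdot2\kappa\sum_{i\le j}\gamma^{2(j-i)}\le r\|h\|_\gamma^2 .
$$

Thus, (10) implies

$$
\|h\|_\gamma\le2\sqrt{B^*}+\sqrt{8\varepsilon}+\big(r+\sqrt{r^2+r}\big)\|h\|_\gamma .
$$

If $r\le1/8$, then $r+\sqrt{r^2+r}\le1/2$. Since $\|h\|_\gamma$ is finite, we can rearrange to obtain

$$
\bar h:=\Big(\frac1n\sum_ih_i^2\Big)^{1/2}\le\gamma^{-n}\|h\|_\gamma\le4\gamma^{-n}\big(\sqrt{B^*}+\sqrt{2\varepsilon}\big). \tag{11}
$$

Now consider the $1$-probe with a constant tag and $X=z$. It has $Q_0=\mathrm{Bern}(L)$ and $Q_n=\mathrm{Bern}(L')$. Moreover, $a_1\le2\eta\bar h$ and $b_1=2\eta\bar h^2$. With $\rho=2\eta+\sqrt{4\eta^2+2\eta}$, Lemma 4 and (11) give

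$$
H(L',L)\le\rho\bar h+\sqrt{8\varepsilon}\le4\rho\gamma^{-n}\big(\sqrt{B^*}+\sqrt{2\varepsilon}\big)+2\sqrt{2\varepsilon}.
$$

It remains to choose $\gamma$ such that $r\le1/8$ and $4\rho\gamma^{-n}\le c(\eta)$.

If $\eta\le1/16$, take $\gamma=1$. Then $r=2\eta\le1/8$ and $\rho=\sqrt\eta\,(2\sqrt\eta+\sqrt{4\eta+2})\le2\sqrt\eta$.

If $1/16<\eta\le n/32$, take $\gamma=1-16\kappa\ge1/2$. Then $r\le2\kappa/(1-\gamma)=1/8$, and $2\eta\le32\eta^2$ gives $\rho\le8\eta$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, we also have $\gamma^{-n}\le4^{16\eta}\le e^{23\eta}$. ∎

**Proof of Lemma 2.** For $q,p\ge0$, let $k(q,p)=q\log\frac{2q}{q+p}+\frac{p-q}2\ge0$, with $k(0,p)=p/2$. Then

$$
d\big(q\,\|\,\tfrac{q+p}2\big)=k(q,p)+k(1-q,1-p).
$$

By the triangle inequality in $\mathbb R^2$, it suffices to show that $s\mapsto\sqrt{k(q,s^2)}$ is $1$-Lipschitz on $[0,\infty)$. This is clear for $q=0$. For $q>0$, homogeneity reduces the claim to $q=1$. With $x=(1+s^2)/2$,

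$$
k(1,s^2)=\int_1^x\frac{v-1}v\,dv\ge\frac{(x-1)^2}{2\max\{x,1\}},\qquad\Big(\frac{d}{ds}k(1,s^2)\Big)^2=\frac{(2x-1)(x-1)^2}{x^2}.
$$

For $s\ne1$, the squared derivative of $\sqrt{k(1,s^2)}$ is therefore at most $(2x-1)\max\{x,1\}/(2x^2)\le1$. Continuity at $s=1$ completes the proof. ∎

**Proof of Theorem 1.** Let $\lambda_i=\ell(W,\widetilde Z_i)\in[0,1]^2$ and $q_i=\mathbb E\,\ell(W,Y_i)$. Consider the channel that maps a pair of losses and a bit $s$ to a Bernoulli variable whose parameter is the loss in position $s$. It sends the joint law of $(\lambda_i,S_i)$ to $\mathrm{Bern}(q_i)$, and the product of the marginals to $\mathrm{Bern}((q_i+L')/2)$. By data processing and the independence of $S_i$ and $\widetilde Z$,

$$
d\Big(q_i\,\Big\|\,\frac{q_i+L'}2\Big)\le I(\lambda_i;S_i)\le I(\lambda_i;S_i\mid\widetilde Z).
$$

Averaging over $i$ and using the joint convexity of $d$ gives $d(\hat L\,\|\,(\hat L+L')/2)\le B$. This is the held-out form of [5, Thm. 4]. Lemmas 1 and 2 now yield (2), and Remark 1 yields (3). ∎

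**Proof of Corollary 1.** We have $I(\bar\lambda_i;S_i)=d_{\rm JS}(q_i,L')$. By convexity, the average of these terms is at least $d_{\rm JS}(\hat L,L')$. Lemma 2 with $p'=q$ gives $d(q\|\frac{q+p}2)\le H^2(q,p)$, and hence $d_{\rm JS}\le H^2$. Since $\sqrt{d_{\rm JS}}$ is a metric [17],

$$
\sqrt{d_{\rm JS}(\hat L,L)}\le\sqrt{d_{\rm JS}(\hat L,L')}+H(L',L).
$$

Lemma 1 completes the proof. ∎

**Proof of Theorem 2.** Let $T$ be the set of indices in $Y^{i-1}$, and let $j$ be the index in $Y_i$. Since the indices are independent of $V$,

$$
\pi_{i-1}=\frac1{N-i+1}\sum_{l\notin T}\delta_l\otimes P_{V_l\mid V_T},\qquad\pi_i=\frac1{N-i}\sum_{l\notin T\cup\{j\}}\delta_l\otimes P_{V_l\mid V_T,V_j},
$$

where $\delta_l$ is the point mass at $l$. These two measures have common mass at least $(N-i-\iota_{T,j})/(N-i+1)$. Our choice of $n$ gives $N-n\ge16n(1+\theta)$, so

$$
\tau_i\le\frac{1+\iota_{T,j}}{N-i+1}\le\frac{1+\iota_{T,j}}{16n(1+\theta)}.
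$$

Thus, $\tau_i>1/(16n)$ implies $\iota_{T,j}>\theta$. Conditioning on $(T,j)$ and summing over $i$ gives $\varepsilon(1/16)\le\delta(\theta)/16$. Since $c(1/16)=2$, Theorem 1 yields (4). Remark 1 then yields (5). ∎

### A.2 Proofs for Section 3

**Proof of Proposition 1.** For the first part, the blocks remain independent given $V_T$. Hence, at most $m-1$ terms of $\iota_{T,j}$ are nonzero.

For the second part, we use the standard coupling argument. Fix $V_T$ and two values $y,y'$ of $V_j$. Let $p$ be the number of remaining coordinates, which we may assume is positive. Run two random-scan Gibbs samplers on these coordinates, each started from its own stationary conditional law. Update the same coordinate in both, using a maximal coupling. The expected number $x_t$ of disagreements satisfies

$$
x_{t+1}\le(1-1/p)\,x_t+\alpha(x_t+1)/p,
$$

so $\limsup_tx_t\le\alpha/(1-\alpha)$. By stationarity, every $x_t$ bounds the sum of the total variation distances between corresponding marginals. Averaging $y'$ over $P_{V_j\mid V_T}$ and using convexity gives $\iota_{T,j}\le\alpha/(1-\alpha)$ almost surely.

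For the third part, consider a term of $\iota_{T,j}$ with $l>j$. It vanishes if $T$ contains an index between $j$ and $l$. Otherwise, let $T^+=\{t\in T:t>l\}$, and let $U$ be any subvector of $V_{\le j}$. Both $P_{U,V_{T^+},V_l}$ and $P_{U,V_{T^+}}P_{V_l\mid V_{T^+}}$ are within $\beta(l-j)$ of $P_U\otimes P_{V_{T^+},V_l}$. Hence,

$$
\mathbb E\,\mathrm{TV}\big(P_{V_l\mid U,V_{T^+}},\,P_{V_l\mid V_{T^+}}\big)\le2\beta(l-j).
$$

Apply this to $U=V_{T\setminus T^+}$ and to $U=(V_{T\setminus T^+},V_j)$. By the triangle inequality, the term has expectation at most $4\beta(l-j)$. The case $l<j$ follows by time reversal.

Let $F$ be the sum of the terms with $|l-j|>m$. Then $\iota_{T,j}\le2m+F$ and $\mathbb EF\le8\sum_{s>m}\beta(s)$. If $\iota_{T,j}>4m$, then $F>2m$, and so $1+\iota_{T,j}\le3m+F\le5F/2$. Therefore, $\delta(4m)\le\frac{20}{1+4m}\sum_{s>m}\beta(s)$. ∎

**Proof of Corollary 2.** In both settings, $I(W;S\mid\widetilde Z)\le\mathrm{CMI}(\mathcal A)$. By (5) or (3), respectively, $d(\hat L\,\|\,(\hat L+L)/2)\le9\,\mathrm{CMI}(\mathcal A)/n$. By Pinsker's inequality, the left-hand side is at least $(L-\hat L)^2/2$. If $\hat L=0$, it equals $-\log(1-L/2)\ge L/2$. ∎

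### A.3 Proofs for Section 4

**Proof of Proposition 2.** In both parts, a data point is a pair $(u,x)\in\{1,\dots,M\}\times[0,1]$, and we call $u$ its label.

For the first part, draw the $2n$ labels uniformly without replacement, and draw the second coordinates independently and uniformly. Then $\tau_i=1/(M-i+1)\le\eta/n$. Let $W=Y^n$. Set the loss to one at points that share their label with a training point but are not themselves training points, and to zero elsewhere.

Every loss on the supersample is zero, so $B=\hat L=0$. On the other hand, $L=n/M\ge\eta/2$, and hence $d(0\|L/2)\ge\eta/4$. Since $B^*\le\log2<1$, the coefficient must be at least $\sqrt\eta/2$.

For the second part, draw $\xi_1,\dots,\xi_M$ independently and uniformly from $[0,1]$. Draw the $2n$ labels independently and uniformly, and let an entry with label $u$ be $(u,\xi_u)$. An observation changes the predictive law only on its own label, so $\tau_i\le1/M=\eta/n$. Let $W$ be the set of distinct training points, with loss zero on this set and one elsewhere. Then $\hat L=0$ and $L=1$.

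Flipping $S_i$ can change $W$ only if one of the two labels in row $i$ is absent from the other selected entries. Let $S_{-i}$ denote the other membership bits. By the independence of the bits,

$$
I(W;S_i\mid\widetilde Z,S^{i-1})\le I(W;S_i\mid\widetilde Z,S_{-i})\le2\log(2)\,(1-1/M)^{n-1}\le4\log(2)\,e^{-\eta}.
$$

By Remark 1 and the chain rule, this bounds both $B$ and $B^*$. Since $d(0\|1/2)=\log2$, any valid coefficient $c$ satisfies $1\le2(1+c)e^{-\eta/2}$. ∎

**Proof of Proposition 3.** For the first part, let block $u\in\{1,\dots,N/m\}$ consist of $m$ copies of $(u,\xi_u)$, where the $\xi_u$ are independent fair bits. Then $\iota_{T,j}\le(m-1)/2$. The algorithm outputs $w\in\{0,1\}^{N/m}$, where $w_u$ is the first bit observed with label $u$, or zero if there is none. Let $\ell(w,(u,x))=\mathbf 1\{w_u\ne x\}$.

Under both completion and thinning, $\hat L=0$, $L=1/2$, and $I(W;S\mid\widetilde Z)\le(N/m)\log2$. The stated inequality therefore requires $n\log(4/3)\le C(N/m)\log2$. The claim follows from $m=1+2\theta$ and $\log2/\log(4/3)<2.5$.

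For the second part, let $V_{2i-1}=V_{2i}$, with these common values independent and uniform on $[0,1]$. By Proposition 1, $\delta(1)=0$. The algorithm outputs its input if all these pairs agree, and a fixed symbol otherwise. The loss is zero at the points listed in the output and one elsewhere. Then $\hat L=0$ and $L=1$.

Now fix any array $\tilde z\in[0,1]^{N\times2}$. Let $k$ be the number of row pairs $(2i-1,2i)$ whose four entries are not all equal. In each such pair, the selected entries agree with probability at most $1/2$, and their common value has at most two possibilities. Thus, the output differs from the fixed symbol with probability at most $2^{-k}$, and in that case takes at most $2^k$ values. Its entropy is at most $\log2+2^{-k}k\log2\le\frac32\log2$, which bounds $\mathrm{CMI}(\mathcal A)$. ∎
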